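# Optimal Sparsity of Nonparametric Tensor Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor processes built from completely random measures (CRMs) are priors for the positions of the observed entries in multiway data. For Gamma processes, the number of entries $N$ is known to be $o(V)$, where $V$ is the size of the $K$-mode tensor spanned by the active nodes. This is far from the order $V^{1/K}$ of a tensor with bounded average degree. We determine how sparse the construction can be when the Lévy measures are arbitrary, with no moment or regular variation assumption. First, we characterize sparsity and identify the orders of the entry and node counts. We then give a necessary and sufficient condition for $N=O(V^{1/K})$ in probability. Finally, we find the optimal constant and the optimal mode of convergence. Every such process satisfies $\liminf N/V^{1/K}\ge K$ and $\limsup N/V^{1/K}=\infty$ almost surely, while for each $d\in[K,\infty)$ an explicit Lévy measure gives $N/V^{1/K}\to d$ in probability.

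## 1. Introduction

Records of interactions among several types of objects, such as (*user*, *item*, *shop*) purchases, form tensors in which few of the possible entries are present. A prior for these data should reproduce that feature as the tensor grows. Tillinghast and Zhe (2021) obtained such a prior by sampling entries from a Poisson process whose mean measure is a product of $K$ Gamma processes on $[0,\alpha]$. Their Lemma 3.1 states that the entry count $N^\alpha$ and the active node counts $M_k^\alpha$ satisfy $N^\alpha=o(\prod_k M_k^\alpha)$ almost surely. Wang et al. (2022) later bounded the ratio from both sides with high probability. Their bounds show that it decays more slowly than any power of $\alpha$.

However, if a typical user makes a bounded number of purchases, the entries grow only linearly with the nodes. Other CRMs come closer to this behavior. For graphs, they give polynomial sparsity (Caron and Fox, 2017) and nearly linear growth (Caron et al., 2023; Kilian et al., 2025). These analyses rest on integrability assumptions, and the average degree still diverges. They leave open whether products of CRMs can give linear growth, and what the strongest possible sparsity guarantee is.

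We answer both questions for every $K\ge2$. Specifically, we first show that the tensor is sparse exactly when at least one Lévy measure is infinite, and we bracket all the counts by explicit deterministic functions. Next, we characterize the Lévy measures that give linear growth in probability. At least one of them must have an infinite mean. Finally, we show that the guarantee can be strengthened as far as

$$N^\alpha=(K+o_P(1))\Big(\prod_{k=1}^K M_k^\alpha\Big)^{1/K}$$

by a suitable choice of CRM. No choice improves the exponent or the constant, and no choice makes a bound of this order hold almost surely.

## 2. Background

**Completely Random Measures.** A Lévy measure is a nonzero measure $\rho$ on $(0,\infty)$ with $\int(1\wedge w)\rho(\mathrm dw)<\infty$. Its *mean* is $\int w\rho(\mathrm dw)$, and we write $\|\rho\|$ for its total mass. Either may be infinite. The measure $W\sim\mathrm{CRM}(\rho)$ is $\sum_j w_j\delta_{\theta_j}$, where the pairs $(\theta_j,w_j)$ form a Poisson point process (PPP) on $[0,\infty)\times(0,\infty)$ with mean measure $\mathrm d\theta\,\rho(\mathrm dw)$ (Kingman, 1967). The Gamma process has $\rho(\mathrm dw)=w^{-1}e^{-w}\mathrm dw$. Put

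$$g(x)=1-e^{-x},\qquad \psi(u)=\int g(uw)\rho(\mathrm dw).$$

Then $\mathbb E e^{-uW[0,\alpha]}=e^{-\alpha\psi(u)}$. The Laplace exponent $\psi$ is continuous, concave and strictly increasing. It satisfies $\psi(0)=0$, $\psi(\infty)=\|\rho\|$, and $\psi(u)=o(u)$ as $u\to\infty$. We often use

$$\tfrac12(1\wedge x)\le g(x)\le 1\wedge x\le x^p\qquad(0<p\le1).\tag{1}$$

**Asymptotic Notation.** Limits are taken as $\alpha\to\infty$ unless stated otherwise. Between positive quantities, $X\sim Y$ means $X/Y\to1$, and $X\asymp Y$ means that $X/Y$ and $Y/X$ are eventually bounded. We write $X\asymp_P Y$ if both ratios are $O_P(1)$, *i.e.,* asymptotically bounded in probability.

## 3. Model

### 3.1. Sparse Tensor Processes with General Weights

Fix $K\ge2$ and Lévy measures $\rho_1,\ldots,\rho_K$ with Laplace exponents $\psi_1,\ldots,\psi_K$. We sample

$$W_k\sim\mathrm{CRM}(\rho_k)\ \text{ independently},\qquad T\sim\mathrm{PPP}(W_1\times\cdots\times W_K).\tag{2}$$

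The atoms of $W_k$ are the nodes of mode $k$. The entries at size $\alpha$ are the distinct points of $T$ in $[0,\alpha]^K$, and $N^\alpha$ is their number. A node is *active* if it belongs to one of these entries, and $M_k^\alpha$ counts the active nodes of mode $k$. With Gamma processes, this is the model of Tillinghast and Zhe (2021). Define

$$V^\alpha=\prod_{k=1}^K M_k^\alpha,\qquad \Delta^\alpha=\frac{N^\alpha}{(V^\alpha)^{1/K}}.$$

Thus $\Delta^\alpha$ is the geometric mean of the average degrees $N^\alpha/M_k^\alpha$. Each of these is at least one, so $\Delta^\alpha$ is bounded exactly when all of them are.

We begin with the exact scope of the original guarantee.

**Theorem 3.1.** *If some $\rho_k$ is infinite, then $N^\alpha/V^\alpha\to0$ a.s. Otherwise, $\liminf N^\alpha/V^\alpha>0$ a.s.*

Expectations do not give the rate, because $\mathbb EN^\alpha$ can be infinite. We therefore cap the weights at the typical size of $W_k[0,\alpha]$. For large $\alpha$, let $b_k(\alpha)$ be the solution of $\alpha\psi_k(1/b_k(\alpha))=1$, and set

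$$n(\alpha)=\alpha^K\int g\Big(\prod_k\big(w_k\wedge b_k(\alpha)\big)\Big)\prod_k\rho_k(\mathrm dw_k),\qquad m_k(\alpha)=\alpha\,\psi_k\Big(\prod_{l\ne k}b_l(\alpha)\Big).$$

The functions $b_k$, $n$ and $m_k$ are finite and increase to infinity.

**Theorem 3.2.** *There is a constant $C_K$, depending only on $K$, with the following property. For all Lévy measures and each fixed $c\ge2$, with probability at least $1-C_K/c-o(1)$,*

$$n(\alpha/c)\le N^\alpha\le n(c\alpha),\qquad m_k(\alpha/c)\le M_k^\alpha\le m_k(c\alpha)\quad(1\le k\le K).$$

We evaluate these functions for several priors in Sec. 5. All proofs are in the supplementary material.

### 3.2. The Sparsest Tensor Processes

The same functions decide whether the entries grow linearly with the nodes.

**Theorem 3.3.** *We have $\Delta^\alpha=O_P(1)$ if and only if*

$$n(2\alpha)=O\big(\min_k m_k(\alpha)\big).\tag{3}$$

*If all the $\rho_k$ have finite means, then $\Delta^\alpha\to\infty$ a.s.*

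Two restrictions hold whatever the Lévy measures are.

**Theorem 3.4.** *For every process (2), almost surely $\liminf N^\alpha/\sum_k M_k^\alpha\ge1$, and*

$$\liminf_{\alpha\to\infty}\Delta^\alpha\ge K,\qquad \limsup_{\alpha\to\infty}\Delta^\alpha=\infty.$$

We now construct processes that reach these limits. For $0\le a<K-1$ and $x\ge0$, let

$$\ell_a(x)=(1+x)^{-a}\quad(a>0),\qquad \ell_0(x)=1/\log(e+x).$$

Define a Lévy measure $\rho^{(a)}$ by

$$\rho^{(a)}(\mathrm dw)=w^{-2}\mathrm dw\ \text{ on }(1,\infty),\qquad \int_{(0,e^{-x}]}w\,\rho^{(a)}(\mathrm dw)=\ell_a(x)\quad(x\ge0).\tag{4}$$

For $a>0$, its density on $(0,1]$ is $aw^{-2}\big(\log(e/w)\big)^{-1-a}$.

**Theorem 3.5.** *(i) If every mode has Lévy measure $\rho^{(a)}$, then each $N^\alpha/M_k^\alpha$, and hence $\Delta^\alpha$, converges in probability to*

$$d_a=K\,\mathbb E\Big[\Big(\frac{U_1+\cdots+U_{K-1}}{K-1}\Big)^{-a}\Big],$$

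*where the $U_i$ are independent and uniform on $[0,1]$. As $a$ ranges over $[0,K-1)$, the limit $d_a$ takes every value in $[K,\infty)$.*

*(ii) For every nondecreasing function $f$ tending to infinity, some Lévy measure, used in all modes, gives $\Delta^\alpha=o(f(V^\alpha))$ a.s.*

The finite constants that arise as limits in probability of $\Delta^\alpha$ are therefore exactly those in $[K,\infty)$. For almost sure bounds, an unbounded extra factor is unavoidable, but it can grow arbitrarily slowly.

Tillinghast and Zhe (2021) also use a sum of $R$ product measures, which amounts to superposing $R$ independent copies of (2).

**Corollary 3.5.1.** *Theorem 3.1, the bound $\liminf\Delta^\alpha\ge K$, and Theorem 3.5(i) hold for the superposition of any fixed number of independent copies of (2).*

### 3.3. Finite Observations

For inference, it is convenient to normalize the measures and fix the number of draws. Linear growth survives this step. Let $P_k^\alpha$ be the restriction of $W_k$ to $[0,\alpha]$, normalized to have mass one.

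**Corollary 3.5.2.** *Use $\rho^{(a)}$ in every mode, and draw $\lfloor(\alpha\log\alpha)^K\rfloor$ indices independently from $P_1^\alpha\times\cdots\times P_K^\alpha$. In each mode, the number of distinct entries divided by the number of active nodes converges in probability to $d_a$.*

## 4. Related Work

The construction of sparse graphs from CRMs is due to Caron and Fox (2017). Under a finite mean assumption, they proved the graph version of the dichotomy in Theorem 3.1. Veitch and Roy (2015) obtained a corresponding result for integrable graphex processes. Tillinghast and Zhe (2021) introduced the tensor process, and Tillinghast et al. (2022) proved sparsity for a hierarchical version. For Gamma processes, Wang et al. (2022) proved an upper bound of order $(\log\alpha)^{-K}$ on $N^\alpha/V^\alpha$ and a lower bound of the form $\exp(-O((\log\alpha)^{1/K}))$.

The closest work to Sec. 3.2 is the "almost extremely sparse" regime of Caron et al. (2023), together with the rapidly varying CRMs of Kilian et al. (2025). From them we take the idea of a nearly linear Laplace exponent, and Theorem 3.5(ii) is a simple extension of that idea. In their regime the average degree diverges. The heavy upper tail in (4) is what makes it converge.

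Linear growth is known in other constructions. General graphex processes allow separate components of isolated edges and stars (Veitch and Roy, 2015). Janson (2018) gave linear-size examples of edge exchangeable graphs, including one with deterministic product weights. Rinke and Weber (2026) obtained at most linear growth under a different exchangeability notion. Weights with infinite mean have been studied for inhomogeneous random graphs on a given vertex set (Avena et al., 2022).

Several of our tools are borrowed. Counting nodes by Poisson marking follows Caron and Fox (2017). The truncation used for (4) comes from the classical weak law for variables without a mean (Feller, 1971). The almost sure obstruction in Theorem 3.4 is reduced to a theorem of Chow and Robbins (1961).

## 5. Examples

To see how small and large weights interact, take $0<\sigma<1$ and $\tau>0$, and give every mode the Lévy measure

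$$\rho(\mathrm dw)=\big(w^{-1-\sigma}\mathbf 1_{w\le1}+w^{-1-\tau}\mathbf 1_{w>1}\big)\mathrm dw.\tag{5}$$

Theorem 3.2 yields the following orders, in the sense of $\asymp_P$. The Gamma process is included for comparison.

| Lévy measure | $M_k^\alpha$ | $N^\alpha$ |
|---|---|---|
| Gamma | $\alpha\log\alpha$ | $\alpha^K$ |
| $\tau>1$ | $\alpha^{1+(K-1)\sigma}$ | $\alpha^K$ |
| $\tau=1$ | $\alpha(\alpha\log\alpha)^{(K-1)\sigma}$ | $\alpha^K$ |
| $\sigma<\tau<1$ | $\alpha^{1+(K-1)\sigma/\tau}$ | $\alpha^K$ |
| $\tau=\sigma$ (stable) | $\alpha^K$ | $\alpha^K(\log\alpha)^{K-1}$ |
| $\tau<\sigma$ | $\alpha^{1+(K-1)\sigma/\tau}$ | $\alpha^{1+(K-1)\sigma/\tau}$ |

In this family, growth is linear exactly when $\tau<\sigma$. The stable process lies on the boundary and misses linear growth by a factor $(\log\alpha)^{K-1}$. For the family (4) with $K=2$, the limiting average degree is $2/(1-a)$.

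## 6. Conclusion

We have determined how sparse a tensor process with a product CRM intensity can be. The smallest possible entry count is asymptotically $K(V^\alpha)^{1/K}$. It is attained in probability, and no bound of this order holds almost surely. These results concern the prior. The optimal measures do not normalize to Dirichlet processes, so using them in a decomposition model will require a different inference algorithm.

# Supplementary Material

## A. Preliminary Lemmas

We use the marking, mapping and Campbell theorems for Poisson processes (Last and Penrose, 2017). Write $W=(W_1,\ldots,W_K)$ and

$$S_k^\alpha=W_k[0,\alpha],\qquad S_{-k}^\alpha=\prod_{l\ne k}S_l^\alpha,\qquad \Lambda_k^\alpha=\alpha\psi_k(S_{-k}^\alpha),$$

$$\bar N^\alpha=\mathbb E[N^\alpha\mid W]=\sum_{\mathbf i}g\Big(\prod_k w_{ki_k}\Big).$$

The sum runs over tuples of atoms located in $[0,\alpha]$. Let $H_k^\alpha(x)$ count the atoms of $W_k$ in $[0,\alpha]$ with weight greater than $x$. For each $x>0$, the strong law gives, almost surely,

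$$H_k^\alpha(x)/\alpha\to\rho_k(x,\infty),\qquad S_k^\alpha/\alpha\to\int w\rho_k(\mathrm dw)\in(0,\infty].\tag{6}$$

**Lemma A.1.** *Almost surely, $M_k^\alpha\sim\Lambda_k^\alpha$ and $T([0,\alpha]^K)\sim\prod_k S_k^\alpha$.*

*Proof.* Condition on $(W_l)_{l\ne k}$. Mark each atom $(\theta,w)$ of $W_k$ with its slice of $T$, which is a PPP with mean measure $w\prod_{l\ne k}W_l$. These marks are independent. The atom is active at size $\alpha$ with probability $\mathbf 1_{\theta\le\alpha}\,g(wS_{-k}^\alpha)$.

The sizes at which atoms first become active therefore form a Poisson process, possibly with multiple points, with mean function $\Lambda_k^\alpha$. So $(M_k^\alpha)_\alpha$ has the conditional law of $(\Pi(\Lambda_k^\alpha))_\alpha$, where $\Pi$ is a unit rate Poisson process. Since $\Lambda_k^\alpha\to\infty$ and $\Pi(t)/t\to1$ a.s., the first claim follows. Given $W$, the same time change argument applies to $T([0,\alpha]^K)$. ∎

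**Lemma A.2.** *We have $N^\alpha/\bar N^\alpha\to1$ in probability, and almost surely along the integers. Moreover, $\liminf N^\alpha/\alpha^K>0$ a.s. If all the means are finite, then $N^\alpha/M_k^\alpha\to\infty$ a.s. for every $k$.*

*Proof.* Choose $x>0$ with $\rho_k(x,\infty)>0$ for all $k$. Since $\bar N^\alpha\ge g(x^K)\prod_kH_k^\alpha(x)$, (6) gives $\liminf\bar N^\alpha/\alpha^K>0$ a.s. Given $W$, the count $N^\alpha$ is a sum of independent indicators, so

$$\mathbb P\big(|N^\alpha/\bar N^\alpha-1|>\delta\mid W\big)\le\frac1{\delta^2\bar N^\alpha}.$$

This bound tends to zero, and it is summable over large integers because $K\ge2$. The first claim follows, using the Borel–Cantelli lemma given $W$. The second then follows from the monotonicity of $N^\alpha$.

With finite means, $S_{-k}^\alpha=O(\alpha^{K-1})$. Since $\psi_k(u)=o(u)$, Lemma A.1 gives $M_k^\alpha=o(\alpha^K)$, which proves the last claim. ∎

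The next lemma replaces moment assumptions by concavity.

**Lemma A.3.** *For $B_1,\ldots,B_K>0$, let*

$$X=\sum_{\mathbf i}g\Big(\prod_k(w_{ki_k}\wedge B_k)\Big),\qquad \kappa_k=\alpha\int\Big(1\wedge\frac w{B_k}\Big)\rho_k(\mathrm dw),$$

*where the sum runs over tuples of atoms in $[0,\alpha]$. Then $\mathbb EX^2\le(\mathbb EX)^2\prod_k(1+1/\kappa_k)$.*

*Proof.* By (1), $\mathbb EX<\infty$. Put $X_k=\mathbb E[X\mid W_{k+1},\ldots,W_K]$, so that $X_0=X$ and $X_K=\mathbb EX$. Given $W_{k+1},\ldots,W_K$, we can write

$$X_{k-1}=\sum_jF(w_{kj}\wedge B_k),$$

where $F$ is a nonnegative mixture of functions $w\mapsto g(uw)$. Thus $F$ is nondecreasing and concave with $F(0)=0$, and so $F(w\wedge B_k)\ge(1\wedge w/B_k)F(B_k)$. Campbell's theorem gives

$$X_k=\alpha\int F(w\wedge B_k)\rho_k(\mathrm dw)\ge\kappa_kF(B_k).$$

The conditional variance of $X_{k-1}$ is

$$\alpha\int F(w\wedge B_k)^2\rho_k(\mathrm dw)\le F(B_k)X_k\le X_k^2/\kappa_k.$$

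Hence $\mathbb EX_{k-1}^2\le(1+1/\kappa_k)\mathbb EX_k^2$. Iterate over $k$. ∎

Finally, we record two structural facts.

**Blocks.** For an integer $L\ge1$, cut $[0,L\alpha]$ into $L$ equal intervals. Then $\bar N^{L\alpha}$ is a sum of $L^K$ variables distributed as $\bar N^\alpha$. Likewise, $S_{-k}^{L\alpha}$ is a sum of $L^{K-1}$ variables distributed as $S_{-k}^\alpha$. The summands need not be independent, and we only apply union bounds to them.

**Resampling.** Let $W'$ be an independent copy of $W$, and put $W^{(k)}=(W_1',\ldots,W_k',W_{k+1},\ldots,W_K)$. Each $W^{(k)}$ has the law of $W$. Since $\Lambda_k^\alpha$ does not depend on mode $k$, it takes the same value at $W^{(k-1)}$ and $W^{(k)}$. Chaining these $K$ steps shows that

$$\bar N^\alpha\asymp_P\Lambda_k^\alpha\ \text{ for all }k\quad\Longrightarrow\quad\bar N^\alpha(W)\asymp_P\bar N^\alpha(W').\tag{7}$$

The same implication holds with $\asymp_P$ replaced by "$\asymp$ almost surely along the integers."

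## B. Proof of Theorem 3.1

Since $S_{-k}^\alpha\to\infty$, Lemma A.1 gives $M_k^\alpha/\alpha\to\|\rho_k\|\in(0,\infty]$ a.s. If all the $\rho_k$ are finite, then $V^\alpha=O(\alpha^K)$, and Lemma A.2 gives the claim.

Otherwise $V^\alpha/\alpha^K\to\infty$. Take $x$ so large that every $\rho_k(0,x]$ is positive. At most $H_k^\alpha(x)V^\alpha/M_k^\alpha$ entries have a mode $k$ node of weight greater than $x$.

The entries with all weights at most $x$ come from the process (2) with Lévy measures restricted to $(0,x]$. These measures have finite means, so there are $O(\alpha^K)$ such entries by Lemma A.1 and (6). Therefore, almost surely,

$$\limsup\frac{N^\alpha}{V^\alpha}\le\sum_k\frac{\rho_k(x,\infty)}{\|\rho_k\|}.$$

Let $x\to\infty$ through the integers. ∎

## C. Proof of Theorem 3.2

**Upper bound on the entries.** By (1), the expected number of mode $k$ atoms in $[0,\alpha]$ heavier than $b_k(c\alpha)$ is at most $2\alpha\psi_k(1/b_k(c\alpha))=2/c$. The expected number of entries that use no such atom in any mode is at most $c^{-K}n(c\alpha)$. Markov's inequality gives

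$$\mathbb P\big(N^\alpha>n(c\alpha)\big)\le2K/c+c^{-K}.$$

**Lower bound on the entries.** Apply Lemma A.3 with $B_k=b_k(\alpha/c)$. Then $\mathbb EX=c^Kn(\alpha/c)$, and $\kappa_k\ge c$ by (1). Chebyshev's inequality gives

$$\mathbb P(X<\mathbb EX/2)\le4\big((1+1/c)^K-1\big)\le2^{K+2}/c.$$

Outside this event, $\bar N^\alpha\ge X\ge2n(\alpha/c)$. By Lemma A.2, $N^\alpha\ge\bar N^\alpha/2$ with probability tending to one.

**Nodes.** Apply Markov's inequality to $g(S_l^\alpha/b_l(c\alpha))$ and to $\exp(-S_l^\alpha/b_l(\alpha/c))$. This gives

$$\mathbb P\big(S_l^\alpha>b_l(c\alpha)\big)\le\frac{1-e^{-1/c}}{g(1)}\le\frac2c,\qquad \mathbb P\big(S_l^\alpha<b_l(\alpha/c)\big)\le e^{1-c}\le\frac1c.$$

If none of these $2K$ events occurs, then $c\,m_k(\alpha/c)\le\Lambda_k^\alpha\le m_k(c\alpha)/c$ for every $k$. Since $c\ge2$, Lemma A.1 completes the proof. ∎

## D. Proof of Theorem 3.3

The assertion about finite means is contained in Lemma A.2.

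**Sufficiency.** Write $b_l=b_l(\alpha)$. By concavity and (1), for every $u\ge0$,

$$\alpha\int g\big(u(w\wedge b_l)\big)\rho_l(\mathrm dw)\ge g(ub_l)\,\alpha\int(1\wedge w/b_l)\rho_l(\mathrm dw)\ge g(ub_l).$$

Applying this in each mode $l\ne k$ gives

$$n(\alpha)\ge\alpha\int g\Big((w\wedge b_k)\prod_{l\ne k}b_l\Big)\rho_k(\mathrm dw).$$

For large $\alpha$, all the $b_l$ are at least one, so the integrand is at least $1/2$ when $w>b_k$. Hence

$$n(\alpha)\ge m_k(\alpha)/2.\tag{8}$$

Under (3), it follows that $n(2\alpha)=O(n(\alpha))$. For each fixed $c$, we then have $n(c\alpha)=O(n(2\alpha/c))=O(m_k(\alpha/c))$. Theorem 3.2 gives $N^\alpha/M_k^\alpha=O_P(1)$ for all $k$.

**Necessity.** Suppose $\Delta^\alpha=O_P(1)$. Then $N^\alpha\asymp_PM_k^\alpha$ for all $k$, so $\bar N^\alpha\asymp_P\Lambda_k^\alpha$ by Lemmas A.1 and A.2. Let $h(\alpha)$ be a median of $\bar N^\alpha$. By independence and symmetry, both $\mathbb P(\bar N^\alpha>xh(\alpha))$ and $\mathbb P(\bar N^\alpha<h(\alpha)/x)$ are at most

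$$2\,\mathbb P\big(\bar N^\alpha(W)>x\bar N^\alpha(W')\big).$$

Thus (7) shows that $\bar N^\alpha$, $N^\alpha$ and all the $M_k^\alpha$ are $\asymp_Ph(\alpha)$. The block decomposition with $L=2$ then gives $h(2\alpha)=O(h(\alpha))$.

Fix a power of two $c\ge2$ with $C_K/c<1/2$. Theorem 3.2 now gives $n(\alpha/c)=O(h(\alpha))$ and $h(\alpha)=O(m_k(c\alpha))$. Consequently,

$$n(2\alpha)=O(h(2c\alpha))=O(h(\alpha/c))=O(m_k(\alpha)).$$

This is (3). ∎

## E. Proof of Theorem 3.4

### E.1. The lower limit

Fix $\delta\in(0,1)$. Call a node *light* if its weight is at most $\varepsilon$. Let $\tilde M_k^\alpha$ and $\tilde S_{-k}^\alpha$ be the values of $M_k^\alpha$ and $S_{-k}^\alpha$ after deleting the light nodes of all modes other than $k$.

The light nodes of mode $l$ have total weight $\alpha\int_{(0,\varepsilon]}w\rho_l(\mathrm dw)+o(\alpha)$ a.s. By (6), we can therefore choose $\varepsilon$ so that almost surely $\tilde S_{-k}^\alpha\ge(1-\delta)S_{-k}^\alpha$ eventually, for all $k$. Lemma A.1 and the concavity of $\psi_k$ give

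$$\liminf\tilde M_k^\alpha/M_k^\alpha\ge1-\delta.$$

At least $\tilde M_k^\alpha-H_k^\alpha(\varepsilon)$ of the nodes counted by $\tilde M_k^\alpha$ are light. Each of them is the only light node of some entry. Different nodes, whether in the same mode or not, thus give different entries. Hence

$$N^\alpha\ge\sum_k\tilde M_k^\alpha-O(\alpha).$$

Lemma A.2 gives $\alpha=o(N^\alpha)$. Letting $\delta\to0$ along a sequence proves $\liminf N^\alpha/\sum_kM_k^\alpha\ge1$. The arithmetic–geometric mean inequality then gives $\liminf\Delta^\alpha\ge K$.

### E.2. The upper limit

It suffices to consider integer $\alpha$. Suppose that $\limsup\Delta^\alpha<\infty$ with positive probability. We show that all the means must then be finite, which contradicts Lemma A.2. We use the following result.

**Theorem (Chow and Robbins, 1961).** *Let $Z_j$ be the $j$-th partial sum of i.i.d. variables with infinite absolute mean. For any positive constants $c_j$, almost surely $\liminf|Z_j|/c_j=0$ or $\limsup|Z_j|/c_j=\infty$.*

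**Step 1: a deterministic scale.** The weight configurations of $W$ on successive unit intervals are i.i.d. Both $\bar N^\alpha$ and $\Lambda_k^\alpha$ are symmetric functions of the first $\alpha$ of them. By the Hewitt–Savage zero–one law and Lemmas A.1 and A.2, our assumption implies that $\bar N^\alpha\asymp\Lambda_k^\alpha$ a.s. for all $k$.

The almost sure form of (7) gives $\bar N^\alpha(W)\asymp\bar N^\alpha(W')$. By Fubini's theorem, we may fix a realization of $W'$ and obtain a deterministic sequence $h$ with $\bar N^\alpha\asymp h(\alpha)$ a.s. The upper and lower limits of $\bar N^\alpha/h(\alpha)$ and $\Lambda_k^\alpha/h(\alpha)$ are constant, again by the zero–one law. So there is a deterministic $C\ge1$ such that almost surely, for all large $\alpha$,

$$\bar N^\alpha,\ \Lambda_1^\alpha,\ldots,\Lambda_K^\alpha\in[h(\alpha)/C,\ Ch(\alpha)].\tag{9}$$

**Step 2: scaling.** Fix an integer $L\ge1$. With probability tending to one, all $L^K$ blocks of $\bar N^{L\alpha}$ lie in the interval in (9), and (9) also holds at $L\alpha$. Hence, for large $\alpha$,

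$$C^{-2}L^Kh(\alpha)\le h(L\alpha)\le C^2L^Kh(\alpha).$$

Note that $C$ does not depend on $L$.

Fix $k$. Lemma A.2 gives $h(\alpha)/\alpha\to\infty$, so $\psi_k$ is unbounded by (9). We can therefore define $u_\alpha$ by $\psi_k(u_\alpha)=Ch(\alpha)/\alpha$. Applying (9) at $L\alpha$, we find that almost surely, for large $\alpha$,

$$C^{-4}L^{K-1}\psi_k(u_\alpha)\le\psi_k(S_{-k}^{L\alpha})\le C^2L^{K-1}\psi_k(u_\alpha).\tag{10}$$

**Step 3: $\psi_k$ is nearly linear above $u_\alpha$.** By (9), $\mathbb P(S_{-k}^\alpha\le u_\alpha)\to1$. The block decomposition gives $\mathbb P(S_{-k}^{L\alpha}\le L^{K-1}u_\alpha)\to1$. Together with the left side of (10), this yields a deterministic inequality: for each fixed $L$ and all large $\alpha$,

$$\psi_k(L^{K-1}u_\alpha)\ge C^{-4}L^{K-1}\psi_k(u_\alpha).\tag{11}$$

**Step 4: the means are finite.** Choose integers $L_0\ge C^4$ and $L_1\ge C^6L_0$. Use (10) with $L_0$ and (11) with $L_1$. Almost surely, for large $\alpha$,

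$$\psi_k(u_\alpha)\le\psi_k(S_{-k}^{L_0\alpha})\le C^2L_0^{K-1}\psi_k(u_\alpha)\le\psi_k(L_1^{K-1}u_\alpha).$$

Since $\psi_k$ is strictly increasing, $S_{-k}^{L_0\alpha}\asymp u_\alpha$ a.s.

Now take $l\ne k$ and condition on all modes except $l$. The random walk $(S_l^{L_0\alpha})_{\alpha\in\mathbb N}$ is then almost surely of the same order as a deterministic positive sequence. By the Chow–Robbins theorem, its steps have finite mean, so $\rho_l$ has finite mean. Since $k$ was arbitrary and $K\ge2$, this covers every mode and gives the contradiction. ∎

## F. Proof of Theorem 3.5

### F.1. Part (i)

Write $\ell=\ell_a$, and let $\psi$ be the Laplace exponent of $\rho^{(a)}$. For these explicit functions, as $y\to\infty$,

$$\frac{\ell(sy)}{\ell(y)}\to s^{-a}\ \text{ locally uniformly in }s>0,\qquad \int_0^yx^{K-2}\ell(x)\,\mathrm dx\sim\frac{y^{K-1}\ell(y)}{K-1-a}\to\infty.\tag{12}$$

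Put $\gamma(y)=e^{-y}g(e^y)$. This function is nonincreasing, with $\gamma(-\infty)=1$ and $\gamma(y)\le1\wedge e^{-y}$. Let $\mu$ be the probability measure on $(-\infty,0]$ with $\mu(-\infty,-x]=\ell(x)$. For $1\le r\le K$, define

$$\chi_r(y)=\int\gamma(y+x_1+\cdots+x_r)\,\mu(\mathrm dx_1)\cdots\mu(\mathrm dx_r).$$

For $y\ge1$,

$$\gamma(-\sqrt y)\,\ell(y+\sqrt y)\le\chi_1(y)\le\ell(y-\sqrt y)+e^{-\sqrt y}.$$

For $y\ge0$, separating the event that some $x_i\le-y/(2r)$ gives $\chi_r(y)\le r\ell(y/(2r))+e^{-y/2}$. Therefore, for a constant $C$,

$$\chi_1(y)\sim\ell(y)\quad(y\to\infty),\qquad\chi_r(y)\le C\ell(y)\quad(y\ge0).\tag{13}$$

Weights above one contribute at most one to $\psi$. Thus $\psi(u)=u\chi_1(\log u)+O(1)\sim u\,\ell(\log u)$ as $u\to\infty$.

**Nodes.** Set $B=\alpha\sqrt{\log\alpha}$ and $L=\log B\sim\log\alpha$. The probability that some weight in $[0,\alpha]$ exceeds $B$ is at most $K\alpha/B\to0$. In each mode, $\sum_j(w_{kj}\wedge B)$ has mean $\alpha(L+2)$ and variance at most $\alpha(1+2B)=o(\alpha^2L^2)$. Hence

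$$S_k^\alpha/(\alpha L)\to1\quad\text{in probability}.\tag{14}$$

Lemma A.1 and (12) give

$$\frac{M_k^\alpha}{\alpha^KL^{K-1}\ell(L)}\to(K-1)^{-a}\quad\text{in probability}.\tag{15}$$

**Entries.** Apply Lemma A.3 with every $B_k=B$. Here $\kappa_k=\alpha(L+2)/B\to\infty$, so $X/\mathbb EX\to1$ in probability. Also $X=\bar N^\alpha$ with probability tending to one. By Lemma A.2, $N^\alpha/\mathbb EX\to1$ in probability.

It remains to compute $\mathbb EX$. Under the map $w\mapsto\log(w\wedge B)$, the measure $(w\wedge B)\rho^{(a)}(\mathrm dw)$ becomes $\mu+\lambda_L+\delta_L$, where $\lambda_L$ is Lebesgue measure on $[0,L]$. Thus

$$\mathbb EX=\alpha^K\int\gamma(x_1+\cdots+x_K)\prod_k(\mu+\lambda_L+\delta_L)(\mathrm dx_k).$$

For a nonnegative nonincreasing function, the integral against $\delta_L$ is at most $1/L$ times the integral against $\lambda_L$. Dropping $\delta_L$ from all coordinates therefore changes the value by a factor of at most $(1+1/L)^K$. So

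$$\mathbb EX\sim\alpha^K\sum_{r=0}^K\binom KrI_r,$$

where $I_r$ is the integral with $r$ coordinates taken from $\mu$ and the others from $\lambda_L$.

We have $I_0\le1$ and $I_K\le1$. For $2\le r<K$, (12) and (13) give

$$I_r\le C\int_0^{KL}y^{K-r-1}\ell(y)\,\mathrm dy=o\big(L^{K-1}\ell(L)\big),$$

because the integrand is $o(y^{K-2}\ell(y))$ and the integral in (12) diverges.

Finally, $I_1=L^{K-1}\mathbb E\chi_1(L\Sigma)$, where $\Sigma=U_1+\cdots+U_{K-1}$ has density at most $s^{K-2}$ at $s$. On $\{\Sigma\ge\delta\}$, the ratio $\chi_1(L\Sigma)/\ell(L)$ converges uniformly to $\Sigma^{-a}$. The event $\{\Sigma<\delta\}$ contributes to $I_1$ at most

$$C\int_0^{\delta L}y^{K-2}\ell(y)\,\mathrm dy\sim\frac{C\,\delta^{K-1-a}}{K-1-a}\,L^{K-1}\ell(L).$$

Letting $\delta\to0$ shows that $I_1\sim L^{K-1}\ell(L)\,\mathbb E\Sigma^{-a}$. We conclude that

$$\frac{N^\alpha}{\alpha^KL^{K-1}\ell(L)}\to K\,\mathbb E\Sigma^{-a}\quad\text{in probability}.$$

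Dividing by (15) gives the limit $d_a$.

**Range of the limit.** On $(0,1)$, the density of $\Sigma$ is $s^{K-2}/(K-2)!$. So $\mathbb E\Sigma^{-a}$ is finite for $a<K-1$ and tends to infinity as $a\uparrow K-1$. By dominated convergence, $d_a$ is continuous on $[0,K-1)$. Since $d_0=K$, it takes every value in $[K,\infty)$. ∎

### F.2. Part (ii)

Choose $u_1<u_2<\cdots$ with $u_j\ge2^j$ and $f(u_j)\ge4^j$. Let $\rho=\sum_{j\ge1}2^{-j}u_j\delta_{1/u_j}$, which is an infinite Lévy measure with mean one. For $u_j\le u<u_{j+1}$, (1) gives

$$\psi(u)\ge\frac u2\sum_{i>j}2^{-i}\ge\frac u{2\sqrt{f(u)}}.$$

By Lemma A.1, (6) and concavity, almost surely $N^\alpha\le(1+o(1))\alpha^K$ and $M_k^\alpha\sim\alpha\psi(\alpha^{K-1})$. Hence $\Delta^\alpha\le(2+o(1))\sqrt{f(\alpha^{K-1})}$. Since $V^\alpha\ge\alpha^{K-1}$ eventually, this is $o(f(V^\alpha))$. ∎

## G. Proofs of the Corollaries

**Corollary 3.5.1.** Independent copies almost surely have disjoint sets of atoms, so their entry counts and node counts add. The sparsity ratio of the superposition is at most the sum of the individual ratios. If all the Lévy measures are finite, we still have $V^\alpha=O(\alpha^K)$ and $\liminf N^\alpha/\alpha^K>0$. The relations $N^\alpha\ge(1-o(1))\sum_kM_k^\alpha$ and $N^\alpha=(d_a+o_P(1))M_k^\alpha$ are preserved by finite sums. ∎

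**Corollary 3.5.2.** Given $W$, let i.i.d. draws from $P_1^\alpha\times\cdots\times P_K^\alpha$ arrive at the times of a Poisson process of rate $\prod_kS_k^\alpha$. The draws up to time one have the law of $T$ restricted to $[0,\alpha]^K$. By (14), for fixed $\delta\in(0,1)$, draw number $\lfloor(\alpha\log\alpha)^K\rfloor$ arrives in $[1-\delta,1+\delta]$ with probability tending to one.

Given $W$, the entry count and each node count at time $t$ are sums of independent indicators. Their means are nondecreasing concave functions of $t$ that vanish at zero. So the means at times $1\pm\delta$ lie between $1-\delta$ and $1+\delta$ times the means at time one, which diverge. By Chebyshev's inequality and monotonicity, each count at the prescribed draw lies between $1-2\delta$ and $1+2\delta$ times its value at time one, with probability tending to one. Now apply Theorem 3.5(i) and let $\delta\to0$. ∎

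## H. Calculations for Section 5

Each function in the table changes by a bounded factor when $\alpha$ is multiplied by a constant. By Theorem 3.2, it is enough to find the orders of $m_k$ and $n$. Write $b=b_k(\alpha)$, and note that $n(\alpha)/\alpha^K$ is positive and nondecreasing.

For the Gamma process, $\psi(u)=\log(1+u)$ and $b\sim\alpha$, so $m_k\asymp\alpha\log\alpha$. The bound $g(x)\le x$ gives $n\asymp\alpha^K$.

For (5), $\psi(u)\asymp u^\sigma$ as $u\to\infty$, so $m_k\asymp\alpha b^{(K-1)\sigma}$. As $u\to0$, $\psi(u)$ has order $u$, $u\log(1/u)$ or $u^\tau$, according as $\tau>1$, $\tau=1$ or $\tau<1$. Correspondingly, $b$ has order $\alpha$, $\alpha\log\alpha$ or $\alpha^{1/\tau}$. This gives the node column. For the entries there are three cases.

**Case $\tau>\sigma$.** Use $g(x)\le x^p$ with $\sigma<p<\min(\tau,1)$. Since $\int w^p\rho(\mathrm dw)<\infty$, we get $n\asymp\alpha^K$.

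**Case $\tau=\sigma$.** Consider the part of $n/\alpha^K$ in which exactly $r\ge1$ weights are below $b$. In logarithmic coordinates, with $y=\sum_k\log(w_k\wedge b)$, it is a positive constant times

$$\int_{\mathbb R}g(e^y)e^{-\sigma y}(K\log b-y)^{r-1}\mathbf 1_{y<K\log b}\,\mathrm dy\asymp(\log b)^{r-1}.$$

The part with $r=0$ is $O(b^{-K\sigma})$. Hence $n\asymp\alpha^K(\log\alpha)^{K-1}$.

**Case $\tau<\sigma$.** For $p>\tau$, we have $\alpha\int_1^\infty(w\wedge b)^p\rho(\mathrm dw)=O(b^p)$. Split $n$ according to the number $r$ of weights that are at most one.

- The part with $r=0$ is $O(\alpha^K)$.
- The part with $r=1$ is $O(\alpha b^{(K-1)\sigma})$, since $\int_0^1g(uw)\rho(\mathrm dw)=O(u^\sigma)$.
- For $r\ge2$, (1) gives the bound $O(\alpha^rb^{(K-r)p})$ for any $p\in(\sigma,1)$.

Because $b^\sigma\asymp\alpha^{\sigma/\tau}$ and $\sigma/\tau>1$, all these parts are $O(m_k)$ when $p$ is close enough to $\sigma$. Together with (8), this gives $n\asymp m_k$. ∎
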